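\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\title{Worst-case Server Needs for Multiserver-job FCFS\\ in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which distribution of server needs makes the queue longest in a multiserver-job system with $n$ servers. We assume First-Come First-Served service, exponential durations with a common rate, and heavy traffic.

Once throughput exceeds an absolute constant, the answer is exactly the ``1-and-$n$'' system, in which a job needs one server or all of them. Every other distribution with the same throughput has a strictly smaller scaled mean queue length. Some lower bound on throughput is necessary.

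For large $n$, we also find the worst case over all throughputs. Its scaled mean queue length is $\frac18 n\ln n+O(n)$, and a fraction $(1+o(1))/(n\ln n)$ of its jobs need all servers. This is a logarithmic factor above the value at balanced load, which had been identified as the peak.
\end{abstract}

\section{Introduction}

In a computing cluster, one job may hold a single core while another holds much of the machine. The requests in Google's Borg trace span five orders of magnitude \cite{borg,GA}. The multiserver-job (MSJ) model describes such systems: each job has a \emph{server need}, and holds that many of the $n$ servers for its whole duration. Under First-Come First-Served (FCFS) service, a job that does not fit blocks everything behind it. The distribution of needs therefore determines both the maximum throughput $\mu$ and the length of the queue at a given fraction $\rho$ of that throughput.

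Grosof and Ayhan \cite{GA} studied this dependence in the \emph{1-and-$n$ system}, where the only needs are $1$ and $n$. They found the growth rate of the scaled mean queue length $\lim_{\rho\to1}\E[Q(1-\rho)]$ in three regimes. Their largest value, $\Theta(n)$, occurs when the two classes carry comparable load. Their simulations suggest that other workloads behave similarly.

It is not clear where this example sits among MSJ systems in general. Intermediate needs create packing effects that the 1-and-$n$ system lacks, and no closed form for the scaled mean queue length is known for general needs. We therefore ask:
\begin{quote}
\emph{Among all distributions of server needs, which one makes the queue longest?}
\end{quote}

We answer this question in heavy traffic, when all durations are exponential with rate 1.
\begin{itemize}
\item If $\mu$ exceeds an absolute constant, the 1-and-$n$ system is the unique worst case among all distributions with throughput $\mu$ (\cref{thm:extremal}). The inequality has no error term.
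\item As $\mu\to\infty$, the worst scaled mean queue length is $1+(1+o(1))\frac12\mu(1-\mu/n)\ln\mu$ (\cref{thm:envelope}). Thus the growth rates in \cite{GA} are sharp upper bounds for every workload of the same throughput.
\item For large $n$, the overall worst case is a 1-and-$n$ system with scaled mean queue length $\frac18n\ln n+O(n)$ (\cref{thm:peak}). Its $n$-server jobs carry only about a $1/\ln n$ fraction of the load.
\end{itemize}

\cref{sec:prior} discusses earlier work, \cref{sec:model} defines the model, and \cref{sec:main} states the results. \cref{sec:prelim} expresses the scaled mean queue length through a monotone delay function. \cref{sec:one-n,sec:compare,sec:peak} prove the three theorems. \cref{sec:ext} shows that the condition on $\mu$ cannot be removed, and gives an explicit bound for unequal service rates. \cref{sec:conclusion} lists open questions.

\section{Prior work}
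\label{sec:prior}

We cover stability in \cref{sec:prior-stab}, response time in \cref{sec:prior-resp}, and extremal problems in \cref{sec:prior-ext}. A general introduction to the MSJ model is \cite{survey}.

\subsection{Stability under FCFS}
\label{sec:prior-stab}

The stability threshold equals the throughput of a saturated system \cite{saturation,reset}. For a common exponential rate and arbitrary needs, Rumyantsev and Morozov \cite{RM} computed this threshold, and the saturated system has a product-form distribution \cite{RM,product}. Olliaro et al.\ \cite{olliaro} analyzed saturated two-class systems, including the 1-and-$n$ system. Baccelli et al.\ \cite{sre} treated general durations through the monotonicity of a workload recursion.

We use both the product form and this kind of monotonicity. The product form alone does not give the queue length, which also depends on correlations over time.

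\subsection{Response time under FCFS}
\label{sec:prior-resp}

Exact results exist for two servers \cite{brill}. In many-server limits, Wang et al.\ \cite{zero} and Hong and Wang \cite{sharp} bound the queueing probability and the mean waiting time. These bounds require the spare capacity to exceed the largest need, which excludes the workloads that we show to be worst.

For fixed $n$, Grosof et al.\ \cite{reset} express the scaled mean queue length through a Poisson equation on the saturated system. This applies to any distribution of needs, but it leaves a linear system to be solved for each distribution.

The closest work is \cite{GA}, which solves that equation for the 1-and-$n$ system. Let $p_n\to0$ be the fraction of $n$-server jobs. The quantity $\E[\Delta(Y_d)]$ defined below is shown there to be asymptotic to $1/(2p_n)$ when $p_n=\omega(1/n)$ or $p_n=c/n$, and to $\frac12n^{2-\alpha}\ln^2n$ when $p_n=n^{-\alpha}$ with $\alpha>1$. From these cases, \cite{GA} concludes that the peak is at balanced load, $p_n=c/n$. We show that the peak lies in the gap between the cases. Our main result, the comparison with all other distributions, has no counterpart there.

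\subsection{Extremal problems for queues}
\label{sec:prior-ext}

Worst-case distributions are a classical topic for single-server queues \cite{whitt}. In the M/G/1 queue with a given mean size and bounded support, the Pollaczek--Khinchine formula shows that the worst distribution sits on the two endpoints. Two-point distributions are not always extremal, as a recent counterexample for the GI/GI/1 queue illustrates \cite{vL}. We know of no earlier extremal result of this kind for MSJ queue length. Here both the objective and the throughput constraint are nonlinear in the distribution.

\section{Model}
\label{sec:model}

\subsection{Multiserver-job system}

There are $n\ge2$ servers and Poisson arrivals of rate $\lambda$. Needs are i.i.d., and equal $k\in\{1,\dots,n\}$ with probability $p_k$. Except in \cref{sec:rates}, durations are i.i.d.\ $Exp(1)$ and independent of the needs. Jobs enter service in arrival order, each as soon as enough servers are free. A \emph{1-and-$n$ system} is one with $p_1+p_n=1$.

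Let $\mu\in[1,n]$ be the stability threshold, $\tau=1/\mu$ and $\rho=\lambda/\mu$. Let $Q$ be the stationary queue length.

We write $H_j=\sum_{i=1}^j1/i$, $x^+=\max(x,0)$, $\ln^+x=\ln\max(x,1)$ and $\E[X;A]=\E[X\1_A]$. All constants in $O(\cdot)$ are absolute.

\subsection{Saturated system}

In the saturated system, the supply of waiting jobs never runs out. Its state $y$ lists the needs of the jobs in service, followed by the need of the first job that does not fit. Its throughput is $\mu$. Let $Y$ be its time-stationary state, and let $Y_d$ be the stationary state of the chain embedded at completions.

Let $\mu_y$ be the completion rate in state $y$, and let $y'$ be the state after the next completion. The \emph{relative completions} function $\Delta$ is determined by
\begin{align}
\label{eq:poisson}
\Delta(y)=1-\frac{\mu}{\mu_y}+\E[\Delta(y')\mid y],\qquad \E[\Delta(Y)]=0.
\end{align}
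By \cite[Theorem 4.2]{reset}, in the form given in \cite[Equation (2)]{GA}, every MSJ FCFS system with exponential durations satisfies
\begin{align*}
\lim_{\rho\to1}\E[Q(1-\rho)]=\E[\Delta(Y_d)]+1.
\end{align*}
In \cite{GA}, the next need is left unsampled when all servers are busy. The value of $\Delta$ at such a state is the average of our values over that need, so $\E[\Delta(Y_d)]$ is the same under both conventions.

\section{Main results}
\label{sec:main}

Each $\mu\in[1,n]$ is the throughput of exactly one 1-and-$n$ system (see \cref{sec:one-n}). Our first result compares an arbitrary system with that one.

\begin{theorem}
\label{thm:extremal}
There is an absolute constant $\mu_0$ such that the following holds for every $n$ and every $\mu\in[\mu_0,n]$. Among all distributions of needs with throughput $\mu$, the 1-and-$n$ distribution is the unique maximizer of $\E[\Delta(Y_d)]$.
\end{theorem}
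\begin{proof}
See \cref{sec:compare}.
\end{proof}

Intuitively, the throughput fixes how much time is lost while jobs wait for servers to drain. The queue is longest when this time is lost in a few long interruptions, and the longest interruption is an $n$-server job waiting for many 1-server jobs. The difficulty is that competitors can be very close. For example, replacing need 1 by need 2 has almost no effect when $p_n\gg1/n$. Every error term in the proof must therefore be proportional to a suitable distance from the 1-and-$n$ system. We do not compute $\mu_0$, and the value that our proof would give is very large.

\begin{theorem}
\label{thm:envelope}
In the 1-and-$n$ system with $p_n=p\in(0,1]$, let $\Lambda=\ln\min(n,1/p)$. Then
\begin{align*}
\frac1\mu=\frac1n+p(\Lambda+O(1))\qquad\text{and}\qquad
\E[\Delta(Y_d)]=\frac{\mu}{2}\Big(1-\frac\mu n\Big)(\Lambda+O(1)).
\end{align*}
Consequently, as $\mu\to\infty$ and uniformly in $n\ge\mu$, the maximum of $\E[\Delta(Y_d)]$ over all distributions with throughput $\mu$ is $(1+o(1))\frac12\mu(1-\mu/n)\ln\mu$.
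\end{theorem}
\begin{proof}
See \cref{sec:one-n}.
\end{proof}

As a function of throughput, the bell curve observed in \cite{GA} is thus a parabola times a logarithm. We can now find its highest point.

\begin{theorem}
\label{thm:peak}
For all sufficiently large $n$, the maximum of $\E[\Delta(Y_d)]$ over all distributions of needs is attained, and only by 1-and-$n$ systems. It equals
\begin{align*}
\frac{nH_n}{8}+O\Big(\frac{n}{\ln n}\Big).
\end{align*}
As $n\to\infty$, every maximizer has $\mu=(1+o(1))n/2$ and $p_n=(1+o(1))/(n\ln n)$.
\end{theorem}
\begin{proof}
See \cref{sec:peak}.
\end{proof}

In the parametrization $p_n=n^{-\alpha}$, the point $1/(n\ln n)$ is $\alpha=1+\ln\ln n/\ln n$. This lies between $1.15$ and $1.28$ for $10^3\le n\le10^8$, in agreement with the peak near $\alpha=1.2$ found numerically in \cite[Section 10.1]{GA}.

\section{Preliminary Analysis -- Arbitrary Server Needs}
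\label{sec:prelim}

From now on, $K,k_1,k_2,\dots$ are i.i.d.\ needs. Let
\begin{align*}
A_j=k_1+\dots+k_j,\qquad N=\max\{j:A_j\le n\}.
\end{align*}
We will use Harris's inequality \cite{harris}: a nondecreasing and a nonincreasing function of independent real random variables have nonpositive covariance.

\subsection{Completion-average stationary distribution}

The following is the known product form \cite{RM,product}, in the version we need.

\begin{lemma}
\label{lem:product}
We may take $Y_d=(k_1,\dots,k_{N+1})$. Then $\tau=\E[1/N]$, and $\E[f(Y)]=\mu\E[f(Y_d)/N]$ for every function $f$.
\end{lemma}
\begin{proof}
Consider the whole sequence of unfinished jobs. A completion deletes one of its first $N$ entries, chosen uniformly. Fix the resulting sequence and the deleted need $k$. Let $b$ be the length of the longest prefix of the resulting sequence with total need at most $n-k$. The deleted job could have been in any of the first $b+1$ positions, and in each case $b+1$ jobs were in service. The total weight is $\sum_kp_k(b+1)\frac1{b+1}=1$, so the i.i.d.\ law is preserved. The other claims hold because the mean holding time is $1/N$.
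\end{proof}

\subsection{The delay function}

Let $z$ be a finite list of needs, of length $|z|$. Call it \emph{feasible} if its total need is at most $n$. Start with idle servers and a queue consisting of $z$ followed by infinitely many i.i.d.\ jobs. Let $T_i(z)$ be the start time of the $i$th i.i.d.\ job. The \emph{delay} caused by $z$ is
\begin{align*}
u(z)=\lim_{i\to\infty}\big(\E[T_i(z)]-\E[T_i(\emptyset)]\big).
\end{align*}
To see that the limit exists, observe the multiset of needs in service after each start. This is a finite Markov chain. If $p_k>0$, the state with $\lfloor n/k\rfloor$ jobs of need $k$ is reachable from every state and has a self-loop. Hence $\E[T_i(z)]-i\tau$ converges. Note that reordering a feasible prefix of $z$ does not change $u(z)$.

\begin{lemma}
\label{lem:u}
Let $x$ be a feasible list and let $z$ be any list.
\begin{enumerate}
\item[(a)] Deleting a job of $z$ or lowering its need does not increase $u(z)$. In particular, $u\ge0$.
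\item[(b)] $\E[u(z,k_1,\dots,k_\sigma)]=u(z)+\tau\E[\sigma]$ for every stopping time $\sigma$ with finite mean.
\item[(c)] If $(x,k)$ is not feasible, then $u(x,k)=\frac1{|x|}\big(1+\sum_iu(x_{-i},k)\big)$, where $x_{-i}$ omits job $i$. Moreover, $u(x,n)=H_{|x|}+1$.
\item[(d)] Let $s$ be a stopping time for the completions of $x$, and let $x_s$ list the jobs remaining at time $s$. Then $u(x,z)\le\E[s]+\E[u(x_s,z)]$. In particular, $u(x,z)\le H_{|x|}+u(z)$.
\item[(e)] $u(x)\le\ln(n\tau)+5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Jobs with needs $z_i$ and durations $S_i$ start at the times
\begin{align*}
t_i=\min\Big\{t\ge t_{i-1}: z_i+\sum_{j<i}z_j\1\{t_j+S_j>t\}\le n\Big\},\qquad t_0=0.
\end{align*}
By induction, these times are nondecreasing in each need. Deleting a job amounts to giving it need 0, which proves (a).

The same induction gives a \emph{shift comparison}. Take two systems with feasible initial lists and identical later jobs. Suppose that for all $t\ge0$, the first list holds no more servers at time $s+t$ than the second holds at time $t$. Then each later job starts at most $s$ later in the first system than in the second. Together with memorylessness, this proves (d).

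Since $T_i(z,K)$ has the law of $T_{i+1}(z)$, we have $\E[u(z,K)]=u(z)+\tau$. The increments of $u$ are nonnegative, so they can be summed up to $\sigma$, which gives (b). For (c), condition on the first completion, and note that the system restarts from empty after an $n$-server job.

For (e), let $X(t)$ be the number of servers held by $x$ at time $t$. Then $e^tX(t)/n$ is a nonnegative martingale with initial value at most 1. Its supremum $Z$ therefore satisfies $\P(Z>c)\le1/c$.

We compare $x$ with the list $1^n$ of $n$ 1-server jobs, with durations $S_i$. Let $V_1<\dots<V_n$ be the ordered values of $e^{-S_i}$. These are uniform order statistics, so their spacings are exchangeable and $nV_i/i$ is a reverse martingale with mean below 1. Thus $Z'=\max_inV_i/i$ also satisfies $\P(Z'>c)\le1/c$.

Put $s=1+\ln^+Z+\ln^+Z'$, so that $\E[s]\le3$. If $X(s+t)\ge i\ge1$, then $i\le nZe^{-s-t}<ne^{-t}/Z'$. Hence $V_i<e^{-t}$, and at least $i$ jobs of $1^n$ are running at time $t$. The shift comparison gives $u(x)\le3+u(1^n)$. Finally, let $m=\lceil\mu\rceil$. By (d), (a) and (b),
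\begin{align*}
u(1^n)\le H_n-H_m+u(1^m)\le\ln(n/m)+m\tau\le\ln(n\tau)+2. &\qedhere
\end{align*}
\end{proof}

\subsection{Relative completions}

Define $v_j=(1/j-1/n)^+$ for $j\ge1$, and $v_0=v_1$. Define also
\begin{align*}
h(y)=u(y)-|y|\tau,\qquad \beta=\tau-\frac1n=\E[v_N],\qquad R=\E[v_Nh(Y_d)].
\end{align*}
Note that $\mu^2\beta=\mu(1-\mu/n)$.

\begin{lemma}
\label{lem:delta}
For every distribution of needs, $\E[\Delta(Y_d)]=\mu^2R\le(H_n+1)\mu(1-\mu/n)$.
\end{lemma}
\begin{proof}
A transition deletes one job in service and then appends i.i.d.\ jobs until the list is infeasible. By \cref{lem:u}(b) and (c), $h(y)=1/\mu_y-\tau+\E[h(y')\mid y]$. Comparing with \eqref{eq:poisson}, $\Delta+\mu h$ is constant. By \cref{lem:product},
\begin{align*}
\E[\Delta(Y_d)]=\E[\Delta(Y_d)]-\E[\Delta(Y)]=\mu^2\E[(1/N-\tau)h(Y_d)].
\end{align*}
\cref{lem:u}(b) with $\sigma=N+1$ gives $\E[h(Y_d)]=0$, so we may replace $1/N-\tau$ by $v_N$. The inequality holds because $h(Y_d)\le H_N+1$, by \cref{lem:u}(d).
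\end{proof}

\section{The 1-and-$n$ system at every $p_n$}
\label{sec:one-n}

This section proves \cref{thm:envelope}. Let $p_n=p$, and let $G$ be the number of jobs before the first $n$-server job. Then $N=\min(\max(G,1),n)$ and $v_N=v_G$. Hence
\begin{align*}
\beta=B(p):=p\sum_{j\ge0}w_j,\qquad\text{where } w_j=(1-p)^jv_j.
\end{align*}
The expression for $N$ shows that $\tau=\E[1/N]$ increases strictly and continuously from $1/n$ to $1$ as $p$ goes from 0 to 1. It also gives
\begin{align}
\label{eq:tau-lower}
\frac1n+B(p)\ge\E\Big[\frac1{\max(G,1)}\Big]=p\Big(1+\ln\frac1p\Big).
\end{align}

Let $\phi_j=H_j+1-(j+1)\tau$. By \cref{lem:u}(b) and (c), $\E[h(Y_d)\mid G=j]=\phi_j$ for $0\le j<n$. This recovers the solution in \cite[Lemma 5.5]{GA}. Therefore
\begin{align}
\label{eq:theta}
R=\theta\beta,\qquad\text{where }\theta=\frac{\sum_jw_j\phi_j}{\sum_jw_j}.
\end{align}

\begin{lemma}
\label{lem:one-n}
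Let $p>0$, $M=\min(n,1/p)$ and $\Lambda=\ln M$. Then
\begin{align*}
\sum_jw_j=\Lambda+O(1),\qquad 1\le\tau M=O(1+\Lambda),\qquad\theta=\frac\Lambda2+O(1).
\end{align*}
\end{lemma}
\begin{proof}
For $1\le j\le M$ we have $0\le1/j-w_j\le p+1/n\le2/M$. Terms with $j>M$ vanish unless $M=1/p$. In that case $w_j\le p(1-p)^j$, and $\sum_jp(1-p)^jH_j\le1+\Lambda$ by Jensen's inequality. Since $\sum_{j\le m}H_j/j=\frac12H_m^2+O(1)$, it follows that
\begin{align*}
\sum_jw_j=\Lambda+O(1),\qquad\sum_jw_j(H_j+1)=\frac{\Lambda^2}2+O(1+\Lambda).
\end{align*}
The first estimate gives $\tau M=O(1+\Lambda)$, and $\tau\ge\max(1/n,p)=1/M$. Next, $\tau\sum_jw_j(j+1)\le2\tau M=O(1+\Lambda)$. Substituting into \eqref{eq:theta}, whose denominator is at least $w_0\ge1/2$, completes the proof.
\end{proof}

\cref{lem:delta,lem:one-n} give the two formulas in \cref{thm:envelope}. They also give $\Lambda=(1+o(1))\ln\mu$ as $\mu\to\infty$. The last claim of \cref{thm:envelope} then follows from \cref{thm:extremal}.

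\section{Comparison with an arbitrary distribution}
\label{sec:compare}

This section proves \cref{thm:extremal}. Fix a distribution of needs with throughput $\mu$. If $\mu=n$, all needs equal 1 and there is nothing to prove, so assume $\mu<n$.

Let $p,M,\Lambda,\theta$ and $\phi_j$ belong to the 1-and-$n$ system with the same throughput. The two systems share $\tau$ and $\beta=B(p)$. All random variables, as well as $u$, $h$ and $R$, belong to the given distribution. By \cref{lem:delta} and \eqref{eq:theta}, we must show that $R<\theta\beta$ unless the given system is 1-and-$n$.

Since $M\ge\mu$, we may assume that $M$ is large. In this section, $o(\cdot)$ refers to $M\to\infty$, uniformly in $n$ and in the distribution. We use $\tau=O(\Lambda/M)$ and $\theta=\Lambda/2+O(1)$ throughout.

\subsection{Draining jobs and ordinary jobs}

Let $J=\lceil M^{1/20}\rceil$. Call a need $k$ \emph{draining} if $\P(A_J\le n-k)\le1/2$, and \emph{ordinary} otherwise. Any need above a draining need is draining. Draining jobs will play the role of $n$-server jobs.

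Let $D$ be the event that $K$ is draining, and let $q=\P(D)$. Let $G$ be the number of jobs before the first draining job in $k_1,k_2,\dots$. If $q=0$, then $G=\infty$, and we set $v_\infty=0$. Define
\begin{gather*}
r=n-K,\qquad b=\max\{j\ge0:A_j\le r\},\qquad a=\min(N,G),\\
I=\sum_{j=b+1}^av_j,\qquad x'=(k_1,\dots,k_b,K),\qquad U_j=u(k_1,\dots,k_j).
\end{gather*}
Empty sums are zero. One can picture job $K$ waiting while the number of jobs in service falls from $a$ to $b$, after which $x'$ is in service. By \cref{lem:u}(d), $u(x')\le1+U_b$ and $U_b\le H_b$.

We measure the distance from the 1-and-$n$ system by
\begin{align*}
\kappa=\E[H_b;D]\qquad\text{and}\qquad\delta=\E[v_N;G>N].
\end{align*}
Here $\kappa$ accounts for draining jobs that do not empty the system, and $\delta$ accounts for blocking by ordinary jobs.

\begin{lemma}
\label{lem:basic}
For large $M$, the following hold.
\begin{enumerate}
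\item[(a)] If $\P(A_j\le c)>1/2$, then $\P(A_i>c)\le2i/j$ for $1\le i\le j$.
\item[(b)] $\P(N\ge4tM)\le2^{-t}$ for all integers $t\ge0$.
\item[(c)] Every draining need exceeds $n/2$.
\item[(d)] $\E[b;D]\le2J\kappa$, $\ \E[b;\,b>J^2,D]\le o(1)\kappa$, and $\kappa\le0.06\Lambda q$.
\item[(e)] $\kappa+\delta>0$ unless the system is 1-and-$n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Splitting into disjoint blocks gives $1/2<(1-\P(A_i>c))^{\lfloor j/i\rfloor}$. Hence $\P(A_i>c)\le1/\lfloor j/i\rfloor\le2i/j$.

(b) Let $j=\lceil3M\rceil$. By splitting into blocks, it suffices to show that $\P(A_j\le n)\le1/2$. This is trivial if $M=n$. If $M=1/p$ and it fails, then (a) gives
\begin{align*}
\tau=\E[1/N]=\sum_{i\ge2}\frac{\P(A_i>n)}{i(i-1)}\le\frac{2H_j+1}{j}<\frac\Lambda M,
\end{align*}
contradicting \eqref{eq:tau-lower}.

(c) Otherwise $\P(A_J>n/2)\ge1/2$, so $\P(N<2J)\ge1/4$. Then $\tau\ge1/(8J)$, contradicting $\tau=O(\Lambda/M)$.

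(d) On $D$, splitting into blocks gives $\P(b>tJ\mid K)\le2^{-t}\P(b\ge1\mid K)$ for integers $t\ge0$. Since $\P(b\ge1,D)\le\kappa$, the first two bounds follow by summing over $t$. Also $\E[b\mid K]\le2J$ on $D$, so $\kappa\le q(1+\ln(1+2J))$ by Jensen's inequality.

(e) If an ordinary need $k\ge2$ has positive probability, the state consisting only of such jobs shows that $\delta>0$. Suppose there is no such need. Then $p_1>0$, since otherwise all jobs are draining and $\mu=1$ by (c). Any $k\in\{2,\dots,n-1\}$ with $p_k>0$ is draining and fits beside a 1-server job, so $\kappa>0$.
\end{proof}

The state $Y_d$ is of one of three kinds. If $G<N$, a draining job is in service. If $G=N$, only the blocked job is draining. If $G>N$, the state has no draining job. The next lemma describes each kind.

\begin{lemma}
\label{lem:rep}
Let $g$ be any function, and let $f$ be a function of the state that is symmetric in the jobs in service. Then
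\begin{align}
\E[g(G);G<N]&=\E\Big[\sum_{j=0}^bg(j);D\Big],\label{eq:rep1}\\
\E[v_Nf(Y_d);G<N]&=\E\Big[\Big(1-\frac{b+1}n\Big)f(K,k_1,\dots,k_{b+1});D\Big],\label{eq:rep2}\\
\E[g(N);G=N]&=\E\Big[\sum_{j=b+1}^ag(j);D\Big],\label{eq:rep3}\\
\E[v_Nu(Y_d);G=N]&=\E\Big[\sum_{j=b+1}^av_j\big(H_j-H_b+u(x')\big);D\Big].\label{eq:rep4}
\end{align}
Equations \eqref{eq:rep3} and \eqref{eq:rep4} also hold with $G>N$ on the left and $D^c$ on the right. In particular, $\delta=\E[I;D^c]$.
\end{lemma}
\begin{proof}
By \cref{lem:basic}(c), a feasible list contains at most one draining job. So $\{G=j<N\}$ is the event that $k_{j+1}$ is draining and $A_{j+1}\le n$. Renaming $k_{j+1}$ as $K$ gives \eqref{eq:rep1}.

Given $N$, the jobs in service are exchangeable. The left side of \eqref{eq:rep2} is therefore $\E[Nv_Nf(Y_d);k_1\text{ draining}]$. Now rename $k_1$ as $K$.

For $j\ge1$, let
\begin{align*}
\cE_j=\{b<j\le a\}=\{r<A_j\le n,\text{ and }k_1,\dots,k_j\text{ are ordinary}\}.
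\end{align*}
Renaming $k_{j+1}$ as $K$ turns $\{N=j\le G\}$ into $\cE_j$, which gives both versions of \eqref{eq:rep3}.

Finally, iterate \cref{lem:u}(c). This computes $u(k_1,\dots,k_j,K)$ by removing jobs in uniformly random order until $K$ fits, at cost $1/i$ when $i$ jobs are present. Given $K$ and $\cE_j$, the needs $k_1,\dots,k_j$ are exchangeable. In expectation, we may therefore remove them in the order $k_j,k_{j-1},\dots$. This costs $H_j-H_b$ and leaves $x'$, which gives both versions of \eqref{eq:rep4}.
\end{proof}

\subsection{Throughput}

We first use the equality of the two throughputs to relate $q$ to $p$.

\begin{lemma}
\label{lem:throughput}
We have $q\le\tau$, $\ \E[v_N-v_G;G<N]=-\kappa$, and $-\kappa\le\beta-B(q)\le\delta$. Moreover,
\begin{align*}
-\frac{2\delta}\Lambda\le q-p\le\frac{2\kappa}\Lambda\qquad\text{and}\qquad q\le2p\le\frac2M.
\end{align*}
\end{lemma}
\begin{proof}
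As in the proof of \eqref{eq:rep2}, $q=\E[1/N;G<N]\le\tau$. Since $\sum_{j=0}^bv_j=1+H_b-(b+1)/n$, the second claim follows from \eqref{eq:rep1} and \eqref{eq:rep2}. The third holds because $\beta-B(q)=\E[v_N-v_G]$, and $0\le v_N-v_G\le v_N$ when $G>N$.

For $0<c\le\tau$, \cref{lem:one-n} gives
\begin{align*}
B'(c)=\sum_j(1-c)^jv_j-\sum_{j\ge1}jv_jc(1-c)^{j-1}\ge\ln\min(n,1/c)-O(1)\ge\ln\mu-O(1)\ge\frac\Lambda2.
\end{align*}
Both $p$ and $q$ lie in $[0,\tau]$, and $\beta=B(p)$, so the bounds on $q-p$ follow. By \cref{lem:basic}(d), $q-p\le0.12q$.
\end{proof}

\subsection{Blocking by ordinary jobs}

The next lemma shows that ordinary jobs cause shorter interruptions than $n$-server jobs do, by a constant factor.

\begin{lemma}
\label{lem:short}
$\E[I^2;D^c]\le(0.95\Lambda+O(1))\delta$.
\end{lemma}
\begin{proof}
Condition on an ordinary value of $K$. We have $I=\sum_jv_j\1_{\cE_j}$, and the terms with $J<j\le M$ sum to at most $\ln(M/J)\le0.95\Lambda$. Hence
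\begin{align}
\label{eq:square}
\E[I^2]\le0.95\Lambda\E[I]+2\sum_{i\le j,\ i\le J}v_iv_j\P(\cE_i\cap\cE_j)+2\sum_{i\le j,\ j>M}v_iv_j\P(\cE_i\cap\cE_j).
\end{align}
In the last sum, $v_j\le1/M$ and $\P(\cE_i\cap\cE_j)\le\P(\cE_i)\P(A_{j-i}\le n)$. That sum is at most $\E[I](1+\E[N])/M$, which is $O(\E[I])$ by \cref{lem:basic}(b).

For the other sum, let $i\le\min(j,J)$. We bound $\P(A_i>r,\cE_j)$ in two parts.
\begin{itemize}
\item Suppose $A_j-A_i\le r$. Take $\lfloor j/i\rfloor$ disjoint blocks of $i$ indices in $\{1,\dots,j\}$. At most one block can have total need above $r$ while its complement has total need at most $r$. By symmetry, this part is at most $(2i/j)\P(\cE_j)$.
\item Suppose $A_j-A_i>r$. Given such $k_{i+1},\dots,k_j$, the event $\cE_j$ is decreasing in $k_1,\dots,k_i$, while $\{A_i>r\}$ is increasing. By Harris's inequality, this part is at most $\P(A_i>r)\P(\cE_j)$. Since $K$ is ordinary, \cref{lem:basic}(a) bounds this by $(2i/J)\P(\cE_j)$.
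\end{itemize}
Thus $v_i\P(\cE_i\cap\cE_j)\le(2/j+2/J)\P(\cE_j)$, and the first sum in \eqref{eq:square} is at most $4\E[I]$. Averaging over $K$ completes the proof.
\end{proof}

We also need to bound the delay left behind when an ordinary job enters service. Let $\ell_j=\ln^+(jq)$.

\begin{lemma}
\label{lem:leftover}
$\E[I(u(x')-\ell_{b+1});D^c]\le o(\Lambda)\delta+\kappa$.
\end{lemma}
\begin{proof}
We consider three cases.

\emph{Case 1: $n\le M\Lambda^3$.} By \cref{lem:u}(e), $u(x')=O(\ln\Lambda)$, which suffices.

\emph{Case 2: $\delta\ge M^{-6}$.} Let $m=\lceil\mu\rceil$, and recall that $u(x')\le1+U_b$. If $b>m$, then \cref{lem:u}(d) bounds $U_b$ by $H_b-H_m$ plus the average of $u$ over the $m$-element sublists of $(k_1,\dots,k_b)$. Given $K$, $a$ and $b$ with $a>b$, the needs $k_1,\dots,k_b$ are exchangeable. We may therefore replace this average by $U_m$ inside the expectation, and obtain
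\begin{align*}
\E[Iu(x');D^c]\le\E[IW;D^c],\qquad\text{where }W=1+(H_N-H_m)^++U_{\min(m,N)}.
\end{align*}
Write $U_{\min(m,N)}=\sum_{i\le m}(U_i-U_{i-1})\1\{A_i\le n\}$. By \cref{lem:u}, each term lies in $[0,1]$ and has conditional mean at most $\tau$ given the earlier needs. Hence
\begin{align*}
\E\big[\Lambda^{U_{\min(m,N)}}\big]\le(1+\Lambda\tau)^m\le e^{2\Lambda},\qquad\text{so}\qquad\P\Big(U_{\min(m,N)}>\frac{16\Lambda}{\ln\Lambda}\Big)\le M^{-14}.
\end{align*}
By \cref{lem:basic}(b), also $\P(N>M\Lambda^2)\le M^{-14}$. Outside these two events, $W=o(\Lambda)$. On them, we use $IW\le H_N(1+H_N)$. By Cauchy--Schwarz and \cref{lem:basic}(b), they contribute $O(\Lambda^2M^{-7})=o(\delta)$.

\emph{Case 3: $n>M\Lambda^3$ and $\delta<M^{-6}$.} Here $p=1/M$, so \cref{lem:throughput} gives $q\ge1/(2M)\ge\delta$. If $N\le M\Lambda^2$, then $v_N\ge1/(2M\Lambda^2)$. Therefore
\begin{align*}
\P(A_G>n)=\P(G>N)\le2M\Lambda^2\delta+\P(N>M\Lambda^2)\le M^{-4}.
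\end{align*}
Restarting the sequence when $A_j$ first exceeds $n/2$ shows that $\P(A_G>n)\ge\P(A_G>n/2)^2$. So $\P(A_G>n/2)\le M^{-2}$, and $\E[G;A_G>n/2]=O(1)$ by Cauchy--Schwarz.

Let $x$ be any fixed list with total need at most $n/2$. If $A_G\le n/2$, then $(x,k_1,\dots,k_G)$ is feasible. Thus \cref{lem:u}(d) gives
\begin{align*}
u(x,k_1,\dots,k_{G+1})\le H_{|x|+G}+1+G\1\{A_G>n/2\}.
\end{align*}
Take expectations, using \cref{lem:u}(b) and Jensen's inequality, to get $u(x)\le\ln(|x|+1/q)-\tau/q+O(1)$. By \cref{lem:throughput} and \eqref{eq:tau-lower}, $\tau\ge1/n+B(q)-\kappa\ge q\ln(1/q)-\kappa$. Hence
\begin{align}
\label{eq:leftover}
u(x)\le\ell_{|x|}+\kappa/q+O(1).
\end{align}
An arbitrary feasible list holds more than $n/2$ servers at time $t$ with probability at most $2e^{-t}$. By \cref{lem:u}(d), \eqref{eq:leftover} therefore extends to all feasible lists. Applying it to $x'$ gives the bound $\delta\kappa/q+O(\delta)\le\kappa+O(\delta)$.
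\end{proof}

\subsection{Scaled mean queue length}

\begin{proof}[Proof of \cref{thm:extremal}]
Let $\psi_j=v_j(\phi_j-\theta)$, with $\psi_\infty=0$. We split $R-\theta\beta$ into four terms:
\begin{align}
R-\theta\beta={}&\E[\psi_G]\label{eq:t0}\\
&+\E[v_N(h(Y_d)-\theta)-\psi_G;G<N]\label{eq:t1}\\
&+\E[v_N(h(Y_d)-\theta)-\psi_G;G=N]\label{eq:t2}\\
&+\E[v_N(h(Y_d)-\theta)-\psi_G;G>N].\label{eq:t3}
\end{align}
We claim the following upper bounds.
\begin{enumerate}
\item Reference term \eqref{eq:t0}: $O(\kappa+\delta)$.
\item Draining job in service \eqref{eq:t1}: $(0.5+o(1))\Lambda\kappa$.
\item Draining job blocked \eqref{eq:t2}: $-(0.8-o(1))\Lambda\kappa$.
\item No draining job \eqref{eq:t3}: $-(0.025-o(1))\Lambda\delta+\kappa$.
\end{enumerate}
For large $M$ these sum to at most $-0.02\Lambda(\kappa+\delta)$. By \cref{lem:basic}(e), this proves the theorem.

\medskip\noindent\emph{Term \eqref{eq:t0}.} By \eqref{eq:theta}, $\sum_j(1-p)^j\psi_j=0$. Hence
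\begin{align*}
\E[\psi_G]=q\sum_j\big((1-q)^j-(1-p)^j\big)\psi_j.
\end{align*}
If $q\le p$, this is at most $q(p-q)\sum_jj\psi_j^+$. We have $j\psi_j^+\le H_j+1$. Moreover, $\psi_j\le0$ for $j\ge2M$: either $M=n$ and $v_j=0$, or \eqref{eq:tau-lower} gives $j\tau\ge(j/M)(1+\Lambda)\ge\ln j+2$. So $\sum_jj\psi_j^+=O(M\Lambda)$.

If $q>p$, it is at most
\begin{align*}
q(q-p)\sum_{j=1}^{n-1}(1-p)^{j-1}(\theta+(j+1)\tau)\le q(q-p)(\theta M+2\tau M^2).
\end{align*}
In both cases the bound is $O(qM\Lambda|q-p|)$, which is $O(\kappa+\delta)$ by \cref{lem:throughput}.

\medskip\noindent\emph{Term \eqref{eq:t1}.} Write $\tilde h=h(K,k_1,\dots,k_{b+1})$. By \cref{lem:rep,lem:throughput}, the term equals
\begin{align*}
\theta\kappa+\E\Big[v_0(\tilde h-\phi_0)-\frac bn\tilde h-\sum_{j=1}^bv_j\phi_j;D\Big].
\end{align*}
Given $K$, the index $b+1$ is a stopping time. By \cref{lem:u}(b), $\E[\tilde h\mid K]=u(K)-\tau\le1-\tau=\phi_0$. Next, $-\tilde h\le(b+2)\tau\le2n\tau$ and $-v_j\phi_j\le2\tau$. The term is therefore at most
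\begin{align*}
\theta\kappa+4\tau\E[b;D]\le(\theta+8J\tau)\kappa=(0.5+o(1))\Lambda\kappa.
\end{align*}

\medskip\noindent\emph{Term \eqref{eq:t2}.} When $G=N$, the integrand is $v_N(u(Y_d)-H_N-1)$. By \eqref{eq:rep3} and \eqref{eq:rep4}, the term equals
\begin{align*}
\E[I(u(x')-1-H_b);D]\le-\E[I(H_b-U_b);D].
\end{align*}
Recall that $H_b-U_b\ge0$. If $b\le J^2$ and $a\ge M^{0.95}$, then $I\ge H_a-H_b-1\ge0.8\Lambda$. So the term is at most
\begin{align*}
-0.8\Lambda\Big(\kappa-\E[U_b;D]-\E[H_b;\,b>J^2,D]-\E[H_b;\,a<M^{0.95},D]\Big).
\end{align*}
It remains to bound each of the three subtracted quantities by $o(1)\kappa$.

For the first, write $U_b=\sum_j(U_j-U_{j-1})\1\{A_j\le r\}$. Given $K$ and $k_1,\dots,k_{j-1}$, the increment has mean $\tau$ and is nondecreasing in $k_j$, while the indicator is nonincreasing. By Harris's inequality, $\E[U_b;D]\le\tau\E[b;D]\le2J\tau\kappa$.

The second is covered by \cref{lem:basic}(d).

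For the third, both $a$ and $b$ are nonincreasing in every $k_i$, and $a$ does not depend on $K$. Harris's inequality bounds the quantity by $\kappa\P(a<M^{0.95})$. Markov's inequality for $1/N$ and a union bound for $G$ give $\P(a<M^{0.95})\le\lceil M^{0.95}\rceil(\tau+q)=o(1)$.

\medskip\noindent\emph{Term \eqref{eq:t3}.} For $j\ge1$, write $-\psi_j=\chi_j+v_j(\theta+\ell_j-H_j-1)$, where
\begin{align*}
\chi_j=v_j\big((j+1)\tau-\ell_j\big)=\Big(1-\frac jn\Big)^+\Big(\tau+\frac\tau j-\frac{\ell_j}j\Big).
\end{align*}
The last factor is nonnegative, because $\ell_j/j\le q\le\tau$. We first show that
\begin{align}
\label{eq:cond}
\E[-\psi_G\mid Y_d]\le\chi_N+2v_N\qquad\text{on }\{G>N\}.
\end{align}
This is clear if $q=0$. Otherwise, given such a state $Y_d$, the variable $G-N$ is geometric with mean $1/q$. Since $\ell_G\ge\ell_N$,
\begin{align*}
\chi_G\le\Big(1-\frac Nn\Big)\Big(\tau+\frac\tau N-\frac{\ell_N}G\Big)\le\chi_N+v_N\ell_N\frac{G-N}N.
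\end{align*}
As $\ell_N\le Nq$, the right side has conditional mean at most $\chi_N+v_N$. Next, $\ell_j-H_j\le-\ln\min(j,1/q)$, and $1/q\ge M/2\ge e^\theta$. Hence
\begin{align*}
v_G(\theta+\ell_G-H_G-1)\le v_N\theta\1\{G<e^\theta\}.
\end{align*}
This has conditional mean at most $v_N\theta qe^\theta\le v_N$, which proves \eqref{eq:cond}.

By \eqref{eq:cond}, term \eqref{eq:t3} is at most $\E[v_N(u(Y_d)-\ell_N-\theta+2);G>N]$. We now apply \cref{lem:rep}. Since $H_j-H_b\le1+\sum_{i=b+1}^jv_i$, we have
\begin{align*}
\sum_{j=b+1}^av_j(H_j-H_b)\le\frac12I^2+\frac32I.
\end{align*}
Also $\ell_j\ge\ell_{b+1}$ for $j>b$. The term is therefore at most
\begin{align*}
\frac12\E[I^2;D^c]+\E[I(u(x')-\ell_{b+1});D^c]-(\theta-4)\delta.
\end{align*}
By \cref{lem:short,lem:leftover}, this is at most $(0.475-0.5+o(1))\Lambda\delta+\kappa$. This establishes the last of the four bounds.
\end{proof}

\section{Location and height of the peak}
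\label{sec:peak}

\begin{proof}[Proof of \cref{thm:peak}]
In every 1-and-$n$ system, $\ln\mu\le\Lambda\le\ln n$. By \cref{thm:envelope}, the one with $\mu=n/2$ has $\E[\Delta(Y_d)]=\frac18n\ln n+O(n)$. By \cref{lem:delta}, any system with $\mu<\mu_0$ has $\E[\Delta(Y_d)]\le\mu_0(H_n+1)$, which is smaller for large $n$. Together with \cref{thm:extremal}, this shows that every system that is not 1-and-$n$ is strictly exceeded by one that is. Among 1-and-$n$ systems, the maximum is attained by continuity in $p$.

A maximizer satisfies $\frac12\mu(1-\mu/n)(\ln n+O(1))\ge\frac18n\ln n-O(n)$, which forces $\mu=(1+o(1))n/2$. Then $\beta=(1+o(1))/n$ and $\beta=p(\ln n+O(1))$, which gives the claimed value of $p$.

To find the height, consider any 1-and-$n$ system with $n/3\le\mu<n$. Then $np=O(1/\ln n)$ and $n\tau\le3$. Direct summation gives
\begin{align*}
\sum_{j\ge0}v_j=H_{n-1},\qquad\sum_{j\ge0}v_jH_j=\frac12H_n^2-H_n+O(1).
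\end{align*}
Also $0\le v_j-w_j\le p$, and $\tau\sum_jw_j(j+1)\le2n\tau$. Substituting into \eqref{eq:theta},
\begin{align*}
\theta=\frac{\frac12H_n^2+O(1)}{H_n+O(1/\ln n)}=\frac{H_n}2+O\Big(\frac1{\ln n}\Big).
\end{align*}
Since $\E[\Delta(Y_d)]=\mu(1-\mu/n)\theta$ and the maximum of $\mu(1-\mu/n)$ is $n/4$, the result follows.
\end{proof}

\section{Low throughput and extension models}
\label{sec:ext}

\subsection{Low throughput}

\cref{thm:extremal} is false without a lower bound on $\mu$. Fix $n\ge3$, and let $p_1\to0$, so that $\mu\to1$. Since $\E[h(Y_d)]=0$, we have
\begin{align*}
R=\E[(1-1/N)(-h(Y_d))],\qquad 1-\tau=\E[1-1/N].
\end{align*}
Only states with $N\ge2$ contribute. The function $h$ is continuous in the distribution, because it solves a normalized Poisson equation for a finite chain with one recurrent class.

With needs $1$ and $n$, the dominant such state is $(1,1,n)$, where $h\to H_2+1-3=-1/2$. With needs $1$ and $n-1$, it is $(1,n-1,n-1)$, up to the order of the jobs in service. In the limit its 1-server job blocks nothing, so $h\to2-3=-1$. At equal throughput, the ratio of $\E[\Delta(Y_d)]$ in the second system to that in the first therefore tends to 2.

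\subsection{Unequal rates and capped needs}
\label{sec:rates}

Now let a job of need $k$ have duration $Exp(\mu_k)$. We do not prove an exact comparison in this setting, but the delay function still gives an explicit bound. Let $s$ be the largest mean duration and $k_{\max}$ the largest need. Let $\eta=\mu\E[K/\mu_K]/n$ be the mean fraction of busy servers in the saturated system.

\begin{theorem}
\label{thm:rates}
Let $L=\ln\frac{n}{n-k_{\max}+1}$. For every $n$, every distribution of needs and all exponential rates,
\begin{align*}
\E[\Delta(Y_d)]+1\le\frac{s\mu}2\big((1-\eta)L+5\big)\le\frac{ns}{\E[K/\mu_K]}\Big(\frac L8+\frac52\Big).
\end{align*}
\end{theorem}
\begin{proof}
The definition of $u$, its monotonicity under deletion and \cref{lem:u}(b) are unchanged, and $\Delta+\mu h$ is still constant. The shift comparison gives $u(k,z)\le s+u(z)$.

Consider a stationary transition $y\to y'$ of the completion chain, and let $Z=\Delta(y')-\Delta(y)+1$. By \eqref{eq:poisson}, $\E[Z\mid y]=\mu/\mu_y$, so $\E[Z\Delta(y)]=\E[\Delta(Y)]=0$. Squaring $\Delta(y')+1=\Delta(y)+Z$ and taking expectations gives $\E[Z^2]=2\E[\Delta(Y_d)]+1$.

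Let $d\in[0,s]$ be the decrease in $u$ when the completed job is deleted. Let $\xi_i\ge0$ be the increases in $u$ as new jobs are appended. Then $\tau Z=d-\sum_i(\xi_i-\tau)$. The terms $\xi_i-\tau$ are martingale differences, and on average one job is appended. Hence $\E[d]=\E[\sum_i\xi_i]=\tau$, and
\begin{align}
\label{eq:variance}
2\tau^2\big(\E[\Delta(Y_d)]+1\big)=\E[d^2]+\E\Big[\sum_i\xi_i^2\Big]\le s\tau+\E\Big[\sum_i\xi_i^2\Big].
\end{align}

Let $\gamma_i$ be the conditional mean time for which the $i$th appended job is blocked. Once that job starts, it adds at most $s$ to the delay, and the jobs that have left can only reduce the delay. So $\xi_i\le\gamma_i+s$, which implies $\xi_i^2\le\gamma_i^2+2s\xi_i$. The blocking periods partition time, so $\E[\sum_i\gamma_i]=\tau$.

At time $t$ after a job is appended, the jobs ahead of it hold at most $ne^{-t/s}$ servers in expectation. It is blocked only while they hold at least $n-k_{\max}+1$ servers. Markov's inequality gives $\gamma_i\le s(1+L)$. The same expectation bound shows that the idle fraction of servers, integrated over the blocking period, has mean at least $(\gamma_i-s)^+$. Thus $\E[\sum_i(\gamma_i-s)^+]\le(1-\eta)\tau$. Since $\gamma_i^2\le s\gamma_i+s(1+L)(\gamma_i-s)^+$, we obtain
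\begin{align*}
\E\Big[\sum_i\gamma_i^2\Big]\le s\tau\big(2+(1-\eta)L\big).
\end{align*}
Substituting into \eqref{eq:variance} proves the first inequality. The second follows from $\eta\le1$ and $\eta(1-\eta)\le1/4$.
\end{proof}

With a common rate, \cref{thm:rates} bounds the scaled mean queue length by $\frac18n\ln n+\frac52n$ for every $n$, which matches \cref{thm:peak} to leading order. If no job needs more than half of the servers, as in the half-size model of \cite[Section 10.3]{GA}, the bound is below $3n$. Capping needs at any fixed fraction of $n$ below 1 removes the logarithmic factor.

\section{Conclusion}
\label{sec:conclusion}

For exponential durations with a common rate, and throughput above an absolute constant, we showed that the 1-and-$n$ system has a larger heavy-traffic mean queue length than any other MSJ FCFS system with the same throughput. For large $n$, the overall worst scaled mean queue length is about $\frac18n\ln n$. It occurs when $n$-server jobs carry a vanishing share of the load, yet leave half of the capacity idle.

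We do not know the smallest valid $\mu_0$, or whether the overall maximizer is a 1-and-$n$ system for every $n$. The worst case for non-exponential durations, and at a fixed $\rho<1$, also remains open.

\begin{thebibliography}{99}

\bibitem{saturation} F.~Baccelli and S.~Foss. On the saturation rule for the stability of queues. \emph{Journal of Applied Probability}, 32, 1995.

\bibitem{sre} F.~Baccelli, D.~Olliaro, M.~Ajmone Marsan, and A.~Marin. The multiserver-job stochastic recurrence equation for cloud computing performance evaluation. arXiv:2601.20653, 2026.

\bibitem{brill} P.~H. Brill and L.~Green. Queues in which customers receive simultaneous service from a random number of servers: A system point approach. \emph{Management Science}, 30, 1984.

\bibitem{GA} I.~Grosof and H.~Ayhan. Multiserver-job response time under multilevel scaling. arXiv:2505.04754, 2025 (revised 2026).

\bibitem{product} I.~Grosof, M.~Harchol-Balter, and A.~Scheller-Wolf. New stability results for multiserver-job models via product-form saturated systems. \emph{ACM SIGMETRICS Performance Evaluation Review}, 51, 2023.

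\bibitem{reset} I.~Grosof, Y.~Hong, M.~Harchol-Balter, and A.~Scheller-Wolf. The RESET and MARC techniques, with application to multiserver-job analysis. \emph{Performance Evaluation}, 162, 2023.

\bibitem{survey} M.~Harchol-Balter. The multiserver job queueing model. \emph{Queueing Systems}, 100, 2022.

\bibitem{harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem{sharp} Y.~Hong and W.~Wang. Sharp waiting-time bounds for multiserver jobs. \emph{Stochastic Systems}, 14(4):455--478, 2024.

\bibitem{vL} J.~van Leeuwaarden. Worst-case mean wait in GI/GI/1 queues given two moments. arXiv:2612.14595, 2026.

\bibitem{olliaro} D.~Olliaro, M.~Ajmone Marsan, S.~Balsamo, and A.~Marin. The saturated multiserver job queuing model with two classes of jobs: Exact and approximate results. \emph{Performance Evaluation}, 162, 2023.

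\bibitem{RM} A.~Rumyantsev and E.~Morozov. Stability criterion of a multiserver model with simultaneous service. \emph{Annals of Operations Research}, 252, 2017.

\bibitem{borg} M.~Tirmazi et al. Borg: the next generation. In \emph{EuroSys}, 2020.

\bibitem{zero} W.~Wang, Q.~Xie, and M.~Harchol-Balter. Zero queueing for multi-server jobs. \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 5, 2021.

\bibitem{whitt} W.~Whitt. On approximations for queues, I: Extremal distributions. \emph{AT\&T Bell Laboratories Technical Journal}, 63, 1984.

\end{thebibliography}
\end{document}
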